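# Vector Lyapunov functions for fast-sampled real-time iterations: stability of control-affine systems without strong regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real-time iteration implements nonlinear model predictive control by one step of sequential quadratic programming per sample. Its stability theory assumes that the iterates start near a regular branch of solutions and contract towards it. We remove these assumptions for smooth, Lipschitz, control-affine plants with compact convex input constraints. The stage cost must be strongly convex in the input, and the terminal cost must be a control Lyapunov function up to some level. If the shooting grid is fine, the step is sufficiently regularized or damped, and sampling is fast, the closed loop is exponentially stable and robust to small disturbances. This holds from every nearly feasible initial guess whose cost is a fixed margin below that level. Solutions may be degenerate, nonunique, and discontinuous in the state. Consequently, if the linearization is stabilizable, a suitably tuned and initialized real-time iteration stabilizes any compact set of states that can be steered to the origin.

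## I. Introduction

An optimization algorithm that is stopped early inside a feedback loop becomes part of the closed-loop dynamics. The main example is the real-time iteration (RTI) for nonlinear model predictive control (MPC), which solves a single quadratic program per sample [1]. Its iterates are neither optimal nor consistent with the prediction model.

Stability proofs for the RTI treat it as a perturbation of exact MPC [2]–[5]. They assume a Lipschitz continuous branch of solutions, usually obtained from strong regularity, and an iteration that starts near this branch and contracts towards it. A related analysis of suboptimal MPC assumes linear convergence to the optimal cost [6]. In nonconvex problems, however, branches fold and split. An obstacle in the state space can rule out any continuous branch, and a symmetry can rule out isolated solutions.

A second line of work avoids regularity by shifting the previous plan in time and accepting only improvements that keep it feasible [7]–[10]. There, stability comes from the shift and holds even if no optimization takes place. The argument does not apply to the unshifted iteration of [3], [4], and an exact shift is unavailable when sampling is faster than a fixed shooting grid. Stabilization by approximately stationary plans was shown in [11] for feedback linearizable systems, under a global compatibility condition on the cost.

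Cunis and Kolmanovsky [12] recently argued that a Lyapunov analysis of Newton-type methods should use the objective rather than the residual of the necessary conditions. They derived dissipation inequalities for constraint violation and relative optimality near a regular solution of a fixed problem, with a view to interconnections with dynamical systems. We take up this idea because the objective, unlike the distance to a solution, remains meaningful when the iterate leaves a branch.

Our main result (Theorem 2) is that the unshifted RTI is exponentially input-to-state stable on sublevel sets of the cost, without any second-order sufficient condition, uniqueness, or continuity of solutions. Up to an arbitrarily small tolerance, its nominal closed-loop cost is at most that of the initial guess. We assume a control-affine plant, a cost that is strongly convex in the input, and the usual terminal condition in strict form. The grid, the effective step length, and the sampling period must be small, but the thresholds do not deteriorate as the grid is refined. To our knowledge, this is the first stability result for the unshifted RTI on nonconvex problems that does not track a solution branch. It does not contain [3], [4], which admit more general dynamics, constraints, and optimizers. In particular, we enforce state constraints through the cost (Corollary 1).

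The proof uses three value functions, for constraint violation, cost, and violation of Pontryagin's minimum principle. Its key step is that *every* stationary plan of moderate cost, including local minima and saddle points, drives the plant in a direction that lowers the cost of that plan. This follows from conservation of the Hamiltonian. For optimal plans it is the classical link between the terminal condition and monotonicity in the horizon [13]. The weighting of the dissipation inequalities follows [12]. The Hamiltonian gap as a measure of optimality goes back at least to [14], and the use of the minimum principle for grid-independent pointwise estimates is familiar from [15].

*Notation.* The Euclidean norm is $|\cdot|$. For a sequence $\mathbf a=(a_j)$ on a grid of width $h$ and length $T$, we write
$$\|\mathbf a\|_\infty=\max_j|a_j|,\qquad \|\mathbf a\|_1=\sum_j|a_j|,\qquad \|\mathbf a\|_2^2=h\sum_j|a_j|^2 .$$
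Gradients with respect to input sequences refer to the inner product of $\|\cdot\|_2$. By *Gronwall's inequality* we mean that $a_{j+1}\le(1+Ch)a_j+b_j$ implies $\max_j a_j\le e^{CT}(a_0+\sum_j b_j)$ for nonnegative sequences, or the same statement backwards in $j$.

## II. Problem Statement

We consider a plant
$$\dot x=f(x,u)+w,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m, \tag{1}$$
with a bounded measurable disturbance $w$. Fix a horizon $T>0$ and divide it into $N$ intervals of length $h=T/N$. A *plan* $z=(\mathbf s,\mathbf u)$ consists of shooting nodes $s_0,\dots,s_N$ and inputs $u_0,\dots,u_{N-1}\in U$. At the state $x$, MPC poses the problem
$$\min_z\ \varphi(z):=h\sum_{j=0}^{N-1}\ell(s_j,u_j)+V(s_N)\quad\text{subject to}\quad g(x,z)=0,\ \ \mathbf u\in U^N. \tag{2}$$
The components of $g(x,z)$ are $s_0-x$ and the defects $s_{j+1}-s_j-hf_h(s_j,u_j)$, where $f_h$ is the increment function of an integrator.

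Given a plan $z$ and a measurement $x+e$, the step $d=(\Delta\mathbf s,\Delta\mathbf u)$ solves
$$\begin{aligned}&\min_d\ \nabla\varphi(z)d+\tfrac12G[d,d]+\tfrac\mu2\|\Delta\mathbf u\|_2^2\\ &\text{subject to}\quad g(x+e,z)+\nabla_zg(x,z)d=0,\quad \mathbf u+\Delta\mathbf u\in U^N,\end{aligned} \tag{3}$$
where $d_j=(\Delta s_j,\Delta u_j)$ and
$$G[d,d']=h\sum_{j=0}^{N-1}\langle d_j,G_jd_j'\rangle+\langle\Delta s_N,G_N\Delta s_N'\rangle .$$

Let $\delta>0$ be the sampling period, $t_k=k\delta$, and $x^k=x(t_k)$. At time $t_k$ the RTI computes the solution $d^k$ of (3) for $z^k$ and $x^k+e^k$, and sets
$$z^{k+1}=z^k+\alpha d^k,\qquad u(t)=u_0^{k+1}\quad\text{for }t\in[t_k,t_{k+1}), \tag{4}$$
with a fixed step length $\alpha\in(0,1]$. The iteration uses no line search, forward simulation, or shift.

**Assumption 1 (Standing assumptions).** There are constants $L,\nu,c,\Gamma,\mu_0>0$ with the following properties.

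*a) Control-affine dynamics:* The set $U$ is compact and convex with $0\in\operatorname{int}U$, and $f$ is affine in $u$. The maps $f$ and $f_h$ are twice continuously differentiable, vanish at $(0,0)$, and are Lipschitz continuous on $\mathbb R^n\times U$ with constant $L$. On bounded sets, $f_h-f$ and its first two derivatives are $O(h)$.

*b) Strong convexity in the input:* The functions $\ell$ and $V$ have locally Lipschitz gradients and vanish at the origin. For every $x$, the function $\ell(x,\cdot)-\nu|\cdot|^2$ is convex and nonnegative on $U$, and $V(x)\ge\nu|x|^2$.

*c) Terminal condition:* Whenever $V(x)\le c$,
$$\min_{u\in U}\big\{\ell(x,u)+\langle\nabla V(x),f(x,u)\rangle\big\}\le-\nu|x|^2. \tag{5}$$

*d) Convex subproblems:* We have $\mu\ge\mu_0$. The symmetric matrices $G_j$ satisfy $0\preceq G_j\preceq\Gamma I$ and may change arbitrarily from sample to sample.

The constraints of (3) make $\Delta\mathbf s$ an affine function of $\Delta\mathbf u$, so (3) has a unique solution. Condition a) admits the Euler method, and any consistent explicit Runge–Kutta method if $f$ is of class $C^3$. Condition b) implies $\nabla\ell(0,0)=0$ and $\nabla V(0)=0$. It allows $\ell$ to be nonconvex in $x$.

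Condition c) is the strict form of the terminal condition in [8], [13]. If $\ell$ is bounded below by a positive definite quadratic form, multiplying $V$ by any factor larger than one turns the nonstrict form into (5). None of the conditions refers to the solutions of (2).

**Remark 1.** The analysis requires that
$$\tau:=\alpha/\mu$$
be small. This covers full steps with a Levenberg–Marquardt term on the inputs. It also covers damped steps with an unregularized Gauss–Newton Hessian, where $\mu$ is the least eigenvalue of a quadratic input weight.

Throughout, $C$ denotes a positive constant that may change between occurrences. Unless stated otherwise, all constants depend only on $T$ and the data of Assumption 1, and **not on $h$, $\delta$, $\alpha$, or $\mu$**. We assume $h\le h_0$, where the constant $h_0\le 1/(2L)$ will be reduced finitely many times.

## III. Lyapunov-like Functions

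We introduce three value functions and show that together they have quadratic bounds. We then prove that the motion of the plant decreases the second one whenever the third is small.

For a state $x$ and inputs $\mathbf u\in U^N$, define simulated states $\boldsymbol\xi$ and costates $\mathbf p$ by
$$\begin{aligned}\xi_0&=x,&\xi_{j+1}&=\xi_j+hf_h(\xi_j,u_j),\\ p_N&=\nabla V(\xi_N),\quad&p_j&=p_{j+1}+h\nabla_xH(\xi_j,u_j,p_{j+1}),\end{aligned} \tag{6}$$
where $H(x,u,p)=\ell(x,u)+\langle p,f_h(x,u)\rangle$. These sequences serve only the analysis. The simulated cost $J(x,\mathbf u)=\varphi(\boldsymbol\xi,\mathbf u)$ has the gradients
$$\nabla_xJ=p_0,\qquad(\nabla_{\mathbf u}J)_j=\nabla_uH(\xi_j,u_j,p_{j+1}). \tag{7}$$

### A. Value functions for constraint violation and cost

The first two value functions are
$$v_1(x,z)=\|g(x,z)\|_1^2,\qquad v_2(x,z)=J(x,\mathbf u).$$
Since $hL\le\frac12$, we have $|\xi_j|\le(1+2hL)(|\xi_{j+1}|+hL|u_j|)$. Gronwall's inequality, applied forwards to $s_j-\xi_j$ and backwards to $\xi_j$, gives
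$$\|\mathbf s-\boldsymbol\xi\|_\infty\le C\sqrt{v_1},\qquad\|\boldsymbol\xi\|_\infty\le C\big(|\xi_N|+\|\mathbf u\|_2\big)\le C\sqrt{v_2}. \tag{8}$$
Hence there is a constant $R$ such that $v_2\le c$ implies $|x|\le R$. We work on the convex set
$$\mathcal Z=\{(x,\mathbf u)\mid |x|\le R+1,\ \mathbf u\in U^N\}.$$

### B. Value function for the minimum principle

Let $\bar H(x,p)=\min_{u\in U}H(x,u,p)$ and $E(x,u,p)=H(x,u,p)-\bar H(x,p)$. The third value function is
$$v_3(x,z)=\max_{0\le j<N}E(\xi_j,u_j,p_{j+1}).$$
Like the optimality measure of [12], it compares the iterate with the optimum of an auxiliary problem. Here the auxiliary problems are convex even though (2) is not. The following estimates are proved in the Appendix.

**Lemma 1 (Uniform estimates).** *On $\mathcal Z$,*
$$\|\boldsymbol\xi-\boldsymbol\xi'\|_\infty+\|\mathbf p-\mathbf p'\|_\infty\le C\big(|x-x'|+\|\mathbf u-\mathbf u'\|_2\big), \tag{9}$$
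*and $\nabla J$ is Lipschitz continuous in the norm $|x|+\|\mathbf u\|_2$. The quantities $\boldsymbol\xi$, $\mathbf p$, $J$, and $\nabla J$ vanish at the origin.*

*All pairs $(\xi_i,p_j)$ lie in a fixed open ball around the origin. On this ball, $H(x,\cdot,p)$ is strongly convex on $U$ with constant $\nu$. Its minimizer $\pi(x,p)$ and the gradient $\nabla\bar H(x,p)=\nabla_{(x,p)}H(x,\pi(x,p),p)$ are Lipschitz continuous and vanish at the origin. Moreover, for all $u\in U$,*
$$\tfrac\nu2|u-\pi(x,p)|^2\le E(x,u,p)\le C(|x|+|u|+|p|)^2, \tag{10}$$
$$\big|\sqrt{E(x,u,p)}-\sqrt{E(x',u,p')}\big|\le C\big(|x-x'|+|p-p'|\big). \tag{11}$$

By (7), $v_1=v_3=0$ holds exactly at the stationary points of (2) over $\mathcal Z$. We measure the size of the combined state by
$$\sigma=|x|+\|\mathbf u\|_\infty,\qquad\|(x,z)\|=\sigma+|s_0|+\sum_{j=0}^{N-1}|s_{j+1}-s_j| .$$

**Proposition 1 (Quadratic bounds).** *If $(x,\mathbf u)\in\mathcal Z$, then*
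$$C^{-1}\|(x,z)\|^2\le v_1+v_2+v_3\le C\|(x,z)\|^2 .$$

*Proof.* Lemma 1 gives $v_2+v_3\le C\sigma^2$. Conversely, $|x|+\|\mathbf u\|_2\le C\sqrt{v_2}$ by (8). Then (9) and (10) yield
$$|u_j|\le|\pi(\xi_j,p_{j+1})|+C\sqrt{v_3}\le C(\sqrt{v_2}+\sqrt{v_3}),$$
so $\sigma^2\le C(v_2+v_3)$. The numbers $\sqrt{v_1}$ and $|s_0|+\sum_j|s_{j+1}-s_j|$ differ by at most $C(\sigma+\|\mathbf s\|_\infty)$. Finally, $\|\mathbf s\|_\infty$ is bounded both by $\|(x,z)\|$ and, by (8), by $C(\sqrt{v_1}+\sqrt{v_2})$. ∎

### C. Cost along the motion of the plant

For exact MPC, the decrease of the cost follows by comparing the optimal plan with a shifted one. That comparison needs optimality. The next result replaces it.

**Theorem 1 (Decrease without optimality).** *There is a constant $a>0$ such that*
$$\ell(x,u_0)+\langle\nabla_xJ(x,\mathbf u),f(x,u_0)\rangle\le-a\sigma^2+Cv_3 \tag{12}$$
*for all $x$ and $\mathbf u\in U^N$ with $J(x,\mathbf u)\le c$.*

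*Proof.* By (10), $|u_j-\pi(\xi_j,p_{j+1})|\le C\sqrt{v_3}$. Hence (6) is a perturbed discrete Hamiltonian system,
$$\begin{aligned}\xi_{j+1}-\xi_j&=h\big(\nabla_p\bar H(\xi_j,p_{j+1})+\rho_j\big),\\ p_{j+1}-p_j&=-h\big(\nabla_x\bar H(\xi_j,p_{j+1})+\rho_j'\big),\end{aligned} \tag{13}$$
with $|\rho_j|+|\rho_j'|\le C\sqrt{v_3}$. By Lemma 1, each of $\xi_j$, $p_j$, $\nabla\bar H(\xi_j,p_{j+1})$, and $\sqrt{v_3}$ is $O(\sigma)$. The increments in (13) are therefore $O(h\sigma)$.

*Conservation.* Expand $\bar H$ around $(\xi_j,p_{j+1})$. The products of $\nabla_x\bar H$ and $\nabla_p\bar H$ cancel, which leaves
$$\bar H(\xi_{j+1},p_{j+1})-\bar H(\xi_j,p_j)=h\langle\nabla_x\bar H,\rho_j\rangle-h\langle\nabla_p\bar H,\rho_j'\rangle+O(h^2\sigma^2).$$
Summing over $j$ gives
$$\bar H(x,p_0)\le\bar H(\xi_N,p_N)+C\sigma\sqrt{v_3}+Ch\sigma^2. \tag{14}$$

*End of the horizon.* Since $\ell\ge0$, we have $V(\xi_N)\le c$. Let $\bar u$ attain the minimum in (5) at $\xi_N$. Then
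$$\nu|\bar u|^2\le\ell(\xi_N,\bar u)\le-\langle p_N,f(\xi_N,\bar u)\rangle\le C|\xi_N|\big(|\xi_N|+|\bar u|\big),$$
so $|\bar u|\le C|\xi_N|$. Assumption 1a) implies $|f_h(x,u)-f(x,u)|\le Ch(|x|+|u|)$ on bounded sets. Therefore
$$\bar H(\xi_N,p_N)\le H(\xi_N,\bar u,p_N)\le-\nu|\xi_N|^2+Ch\sigma^2 .$$

*Start of the horizon.* By (7), the left-hand side of (12) is at most $\bar H(x,p_0)+E(x,u_0,p_0)+Ch\sigma^2$. By (11), $E(x,u_0,p_0)\le(\sqrt{v_3}+Ch\sigma)^2$. Together with (14), this yields
$$\ell(x,u_0)+\langle p_0,f(x,u_0)\rangle\le-\nu|\xi_N|^2+C\sigma\sqrt{v_3}+Cv_3+Ch\sigma^2. \tag{15}$$

*The endpoint controls the plan.* Put $n_j=|\xi_j|+|p_j|$. Since $\nabla\bar H$ is Lipschitz continuous and vanishes at the origin, (13) implies
$$n_j\le n_{j+1}+Ch\big(n_j+n_{j+1}+\sqrt{v_3}\big).$$
Reduce $h_0$ so that $Ch\le\frac12$ here. Gronwall's inequality and $n_N\le C|\xi_N|$ give $\max_jn_j\le C(|\xi_N|+\sqrt{v_3})$. By (10), the same bound holds for $\|\mathbf u\|_\infty$, and hence for $\sigma$. Thus
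$$\nu|\xi_N|^2\ge3a\sigma^2-Cv_3$$
for a constant $a>0$. Insert this into (15), bound the mixed term by $a\sigma^2+Cv_3$, and reduce $h_0$ until the last term of (15) is at most $a\sigma^2$. ∎

## IV. Dissipation Inequalities

One sampling period consists of an optimizer step at a fixed state, followed by a motion of the plant at a fixed plan. We derive inequalities for each part. Those for the optimizer hold on the whole sublevel set, however far the plan is from a solution.

**Proposition 2 (Optimizer step).** *There are constants $r,\tau_1\in(0,1]$, $\vartheta>0$, and $C_0\ge1$ with the following property. Suppose that $v_2\le c$, $v_1\le r^2$, $|e|\le r$, and $\tau\le\tau_1$. Let $d$ solve (3), and put $D=\alpha\mu\|\Delta\mathbf u\|_2^2$ and $v_i^+=v_i(x,z+\alpha d)$. Then*
$$v_1^+-v_1\le-\tfrac\alpha2v_1+C_0\tau^2D+C_0\alpha|e|^2, \tag{16}$$
$$v_2^+-v_2\le-\tfrac12D+C_0\alpha\big(v_1+|e|^2\big), \tag{17}$$
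$$v_3^+-v_3\le-\vartheta\tau v_3+C_0D+C_0\alpha\big(v_1+|e|^2\big). \tag{18}$$

*Proof.* Put $\theta=\sqrt{v_1}+|e|\le2$ and $\zeta=\theta+\|\Delta\mathbf u\|_2$, and note that $\alpha^2\|\Delta\mathbf u\|_2^2=\tau D$. Gronwall's inequality for the constraints of (3) gives
$$\|\Delta\mathbf s\|_\infty\le C\zeta. \tag{19}$$
Since $U$ is compact, (8) and (19) confine all nodes on the segment from $z$ to $z+d$ to a fixed bounded set.

*Cost.* Let $d^0=(\Delta\mathbf s^0,0)$ be the feasible point of (3) that leaves the inputs unchanged. It satisfies $\|\Delta\mathbf s^0\|_\infty\le C\theta$. Optimality of $d$ gives
$$\nabla\varphi(z)(d-d^0)+G[d,d-d^0]+\mu\|\Delta\mathbf u\|_2^2\le0 .$$
As $G$ is positive semidefinite, $G[d,d-d^0]\ge-\frac14G[d^0,d^0]\ge-C\theta^2$.

The vector $d-d^0$ is the response to $\Delta\mathbf u$, from a zero initial state, of the dynamics linearized at $z$. Let $\tilde d$ be the corresponding response for the linearization at $(\boldsymbol\xi,\mathbf u)$, so that $\langle\nabla_{\mathbf u}J,\Delta\mathbf u\rangle=\nabla\varphi(\boldsymbol\xi,\mathbf u)\tilde d$. By (8), the derivatives of $f_h$, $\ell$, and $V$ at the two plans differ by $O(\theta)$. Gronwall's inequality thus gives
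$$\big|\nabla\varphi(z)(d-d^0)-\langle\nabla_{\mathbf u}J,\Delta\mathbf u\rangle\big|\le C\theta\|\Delta\mathbf u\|_2 .$$
Using Young's inequality and $\mu\ge\mu_0$, we obtain
$$\langle\nabla_{\mathbf u}J,\Delta\mathbf u\rangle\le-\tfrac34\mu\|\Delta\mathbf u\|_2^2+C\theta^2. \tag{20}$$
Lipschitz continuity of $\nabla J$ now yields $v_2^+-v_2\le-\frac34D+C\alpha\theta^2+C\tau D$. This is (17) for small $\tau_1$. Since $\nabla_{\mathbf u}J$, $\Delta\mathbf u$, and $\theta$ are bounded, (20) also shows that
$$\mu\|\Delta\mathbf u\|_2^2\le C. \tag{21}$$

*Constraint violation.* Taylor's formula, the constraints of (3), and (19) give
$$\sqrt{v_1^+}\le(1-\alpha)\sqrt{v_1}+\alpha|e|+C_1\alpha^2\big(\theta^2+\|\Delta\mathbf u\|_2^2\big)$$
for a constant $C_1$. Take $r=\min\{1,1/(4C_1)\}$. Then $C_1\theta\le\frac12$, and
$$\sqrt{v_1^+}\le\big(1-\tfrac\alpha2\big)\sqrt{v_1}+\tfrac\alpha2\big(3|e|+2C_1\alpha\|\Delta\mathbf u\|_2^2\big).$$
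By convexity of the square,
$$v_1^+\le\big(1-\tfrac\alpha2\big)v_1+9\alpha|e|^2+C\alpha^3\|\Delta\mathbf u\|_2^4 .$$
The last term is at most $C\tau^2D$ by (21), which proves (16).

*Minimum principle.* The multipliers of (3) are given by $y_N=\nabla V(s_N)+G_N\Delta s_N$ and
$$y_j=y_{j+1}+h\nabla_xH(s_j,u_j,y_{j+1})+h\big(G_j^{xx}\Delta s_j+G_j^{xu}\Delta u_j\big),$$
where superscripts denote blocks of $G_j$. Comparison with (6) shows that $|y_N-p_N|\le C\zeta$ and
$$|y_j-p_j|\le(1+hL)|y_{j+1}-p_{j+1}|+Ch(\theta+|d_j|).$$
Hence $\|\mathbf y-\mathbf p\|_\infty\le C\zeta$.

Fix $j$ and write $\psi=H(\xi_j,\cdot,p_{j+1})$, $\pi_j=\pi(\xi_j,p_{j+1})$, and $E_j=\psi(u_j)-\psi(\pi_j)$. The optimality conditions of (3) state that $\Delta u_j$ minimizes
$$v\mapsto\langle\nabla\psi(u_j)+q_j,v\rangle+\tfrac12\langle v,(\mu I+G_j^{uu})v\rangle$$
over $U-u_j$, where
$$q_j=\nabla_uH(s_j,u_j,y_{j+1})-\nabla\psi(u_j)+G_j^{ux}\Delta s_j,\qquad|q_j|\le C\zeta .$$
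Choose the constant $\vartheta>0$ so that $t=2\vartheta/\mu$ satisfies $t\le1$ and $t(\mu+\Gamma)\le\nu/2$ for all $\mu\ge\mu_0$. Compare $\Delta u_j$ with $v=t(\pi_j-u_j)$. Strong convexity of $\psi$ gives
$$\begin{aligned}\langle\nabla\psi(u_j)+q_j,\Delta u_j\rangle+\tfrac\mu2|\Delta u_j|^2&\le t\big(-E_j-\tfrac\nu4|\pi_j-u_j|^2+|q_j|\,|\pi_j-u_j|\big)\\&\le-tE_j+\tfrac t\nu|q_j|^2 .\end{aligned}$$
By Young's inequality,
$$\langle\nabla\psi(u_j),\Delta u_j\rangle+\tfrac\mu4|\Delta u_j|^2\le\tfrac1\mu\big(-2\vartheta E_j+C\zeta^2\big).$$
For small $\tau_1$, the Taylor remainder of $\psi$ along the step $\alpha\Delta u_j$ is at most $C\alpha^2|\Delta u_j|^2\le\frac14\alpha\mu|\Delta u_j|^2$. Since $2\vartheta\tau=\alpha t\le1$, it follows that
$$E(\xi_j,u_j+\alpha\Delta u_j,p_{j+1})\le(1-2\vartheta\tau)v_3+C\tau\zeta^2 .$$
By (9), the step moves $\boldsymbol\xi$ and $\mathbf p$ by at most $C\sqrt{\tau D}$. Hence (11) and Young's inequality give
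$$v_3^+\le(1+\vartheta\tau)\big[(1-2\vartheta\tau)v_3+C\tau\zeta^2\big]+\Big(1+\frac1{\vartheta\tau}\Big)C\tau D .$$
Finally, $\tau\zeta^2\le C(\alpha\theta^2+D)$ because $\mu\ge\mu_0$. This proves (18). ∎

**Proposition 3 (Plant motion).** *There is a constant $\delta_1\in(0,1]$ with the following property. Suppose that $v_2\le c$, $\delta\le\delta_1$, and $\bar w:=\operatorname{ess\,sup}|w|\le1$. Let $x(\cdot)$ solve (1) with $x(0)=x$ and the constant input $u_0$, and put $v_i'=v_i(x(\delta),z)$. Then*
$$v_2'-v_2+\int_0^\delta\ell(x(t),u_0)\,dt\le\delta\big(-\tfrac a2\sigma^2+Cv_3+C\bar w^2\big), \tag{22}$$
$$\sqrt{v_i'}\le\sqrt{v_i}+C\delta(\sigma+\bar w),\qquad i=1,3. \tag{23}$$

*Proof.* For $t\le\delta$ we have $|x(t)-x|\le C\delta(\sigma+\bar w)$. Thus $(x(t),\mathbf u)\in\mathcal Z$ if $\delta_1$ is small. Inequality (23) follows from the definition of $g$ for $i=1$, and from (9) and (11) for $i=3$.

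Next,
$$|x(\delta)-x-\delta f(x,u_0)|\le\delta\bar w+C\delta^2(\sigma+\bar w).$$
The gradients of $J$ and $\ell$ are Lipschitz continuous and vanish at the origin. The left-hand side of (22) is therefore at most
$$\delta\big[\ell(x,u_0)+\langle\nabla_xJ,f(x,u_0)\rangle\big]+C\delta\sigma\bar w+C\delta^2(\sigma+\bar w)^2 .$$
Apply Theorem 1 and Young's inequality, and reduce $\delta_1$. ∎

## V. Stability & Convergence Analysis

By (22), the plant can raise the cost only through $v_3$ and the disturbance. By (17) and (18), the optimizer can raise $v_3$ only by lowering the cost, up to infeasibility and measurement error. A weighted sum of the value functions therefore decreases.

**Lemma 2 (Strict Lyapunov function).** *There are constants $\varkappa,C_2\ge1$ and $\lambda_0,\tau_0,\gamma,b\in(0,\frac12]$ with the following property. Let $0<\lambda\le\lambda_0$, $\tau\le\tau_0$, and $\delta\le\gamma\lambda\tau$. Put*
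$$S=\varkappa v_1+v_2+\lambda v_3,\qquad S_k=S(x^k,z^k).$$
*If $|e^k|\le r$, $\bar w\le1$, and $S_k+C_2\alpha|e^k|^2\le c$, then*
$$\begin{aligned}S_{k+1}\le{}&(1-2b\delta)S_k-b\lambda\tau\,v_3(x^k,z^k)-\int_{t_k}^{t_{k+1}}\ell(x,u)\,dt\\&+C_2\big(\delta\bar w^2+\alpha|e^k|^2\big).\end{aligned} \tag{24}$$

*Proof.* Choose $\varkappa=\max\{4C_0+2,\ c/r^2\}$ and $\lambda_0=1/(8C_0)$. Choose $\tau_0\le\tau_1$ with $\varkappa C_0\tau_0^2\le\frac18$. Unmarked quantities refer to $(x^k,z^k)$, and a plus sign refers to $(x^k,z^{k+1})$.

Since $S_k\le c$, we have $v_1\le r^2$ and $v_2\le c$. The weighted sum of (16)–(18) is
$$S^+-S_k\le-\alpha v_1-\tfrac14D-\lambda\vartheta\tau v_3+(\varkappa+2)C_0\alpha|e^k|^2. \tag{25}$$
With $C_2\ge(\varkappa+2)C_0$ we obtain $v_2^+\le S^+\le c$, so Proposition 3 applies at $(x^k,z^{k+1})$. Square (23), use Young's inequality on the mixed terms, and add (22). For small $\gamma$ this gives
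$$S_{k+1}-S^++\int_{t_k}^{t_{k+1}}\ell\,dt\le-\tfrac a4\delta\sigma_+^2+C\delta\big(v_1^++v_3^++\bar w^2\big).$$
By (16) and (18), $v_1^++v_3^+\le C(v_1+v_3+D+\alpha|e^k|^2)$. Also $\delta\le\gamma\lambda\tau$ and $\tau\le\min\{1,\alpha/\mu_0\}$. After reducing $\gamma$, the terms in $v_1$, $D$, and $v_3$ are thus absorbed by half of the negative terms in (25):
$$\begin{aligned}S_{k+1}-S_k+\int_{t_k}^{t_{k+1}}\ell\,dt\le{}&-\Big(\tfrac\alpha2v_1+\tfrac18D+\tfrac12\lambda\vartheta\tau v_3+\tfrac a4\delta\sigma_+^2\Big)\\&+C\big(\delta\bar w^2+\alpha|e^k|^2\big).\end{aligned}$$
Lemma 1 gives $v_2\le C(|x^k|^2+\|\mathbf u^k\|_2^2)\le C(\sigma_+^2+\tau D)$. Hence $2\delta S_k+\lambda\tau v_3$ is at most a constant multiple of the large bracket. This proves (24) for small $b$ and large $C_2$. ∎

We can now state the main result.

**Theorem 2 (Exponential stability).** *Let Assumption 1 hold and let $\eta\in(0,c)$. There are $\varepsilon,b,M>0$, depending only on $\eta$, $T$, and the data of Assumption 1, with the following property. Suppose that*
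$$h\le\varepsilon,\qquad\alpha/\mu\le\varepsilon,\qquad\delta\le\varepsilon\,\alpha/\mu, \tag{26}$$
*that the initial guess satisfies*
$$J(x^0,\mathbf u^0)\le c-\eta,\qquad\|g(x^0,z^0)\|_1\le\varepsilon,$$
*and that $\omega:=\bar w+\sqrt{\alpha/\delta}\,\sup_k|e^k|\le\varepsilon$. Then the closed loop (1), (4) satisfies $J(x^k,\mathbf u^k)\le c$ and*
$$\|(x^k,z^k)\|\le M\exp(-bt_k)\,\|(x^0,z^0)\|+M\omega \tag{27}$$
*for all $k$. If $\omega=0$, then also*
$$\int_0^\infty\ell(x(t),u(t))\,dt\le J(x^0,\mathbf u^0)+\eta, \tag{28}$$
$$\sum_{k=0}^\infty v_3(x^k,z^k)\le M\mu/\alpha. \tag{29}$$

*Proof.* By Lemma 1, $v_3$ is bounded on $\mathcal Z$. Choose $\lambda\le\lambda_0$ such that $\lambda v_3\le\eta/4$ there, and put $c'=c-\eta/2$. Choose $\varepsilon\le\min\{h_0,\tau_0,\gamma\lambda\}$ so small that
$$\varkappa\varepsilon^2\le\eta/4,\qquad\varepsilon^3\le\mu_0r^2,\qquad C_2\varepsilon^2\le\min\{\eta/2,\ 2bc'\}.$$
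Then $S_0\le J(x^0,\mathbf u^0)+\eta/2\le c'$. Moreover, $\delta\bar w^2+\alpha|e^k|^2\le\delta\omega^2$ and $|e^k|^2\le\omega^2\delta/\alpha\le r^2$.

Suppose that $S_k\le c'$. Then $S_k+C_2\alpha|e^k|^2\le c$, and Lemma 2 gives
$$S_{k+1}\le(1-2b\delta)S_k+C_2\delta\omega^2\le c'.$$
By induction, (24) holds for all $k$, and
$$S_k\le\exp(-2bt_k)\,S_0+\frac{C_2}{2b}\,\omega^2 .$$
Proposition 1 turns this into (27). For $\omega=0$, summing (24) over $k$ gives (28) and (29). ∎

As $\eta\to0$, the admissible initial states exhaust the set where the optimal value of (2) is less than $c$. This is the sublevel set used to certify exact MPC in [8]. If the initial guess is globally optimal, (28) recovers the usual performance bound of exact MPC up to $\eta$, although no later problem is solved.

By (29), for fixed $\alpha$ and $\mu$, the number of samples at which $v_3$ exceeds a given tolerance is bounded independently of $h$ and $\delta$. The total time that the nominal closed loop spends far from the minimum principle, for instance while passing between branches, is therefore $O(\delta)$.

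**Remark 2.** Condition (26) allows $\delta=h$ as well as $\delta\ll h$. Without measurement errors, (25) shows that further iterations within a sample cannot increase $S$. Applying Lemma 2 to the last iteration of each sample, we find that (27) and (28) hold for any positive, possibly varying, number of iterations per sample.

We next show that the hypotheses can be met for any compact set of initial states that can be steered to the origin, also in the presence of state constraints.

**Corollary 1 (Semiglobal stabilization).** *Let Assumptions 1a) and 1d) hold, and let the linearization of $f$ at the origin be stabilizable. Let $X$ be an open neighbourhood of the origin. Let $X_0$ be a compact set of states, each of which can be steered asymptotically to the origin within $X$ by a measurable input with values in $U$.*

*Then there are $T$, $\ell$, $V$, and $c$ satisfying Assumption 1, and a number $\varepsilon>0$, with the following property. Under (26), every $x^0\in X_0$ has an initial guess for which (27) holds and $x(t)\in X$ for all $t\ge0$, whenever $\omega\le\varepsilon$.*

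*Proof.* Let $\ell_0(x,u)=|x|^2+|u|^2$. Stabilizability provides a gain $K$, a positive definite quadratic form $V_0$, and an ellipsoid $X_f=\{V_0\le c_0\}\subset X$ on which $Kx\in U$ and
$$\ell_0(x,Kx)+\langle\nabla V_0(x),f(x,Kx)\rangle\le-|x|^2 .$$

Each point of $X_0$ can be steered within $X$ into $\{V_0<c_0/4\}$, and the same input works for nearby points. By compactness, the arrival times are bounded by some $T>0$. The feedback $Kx$ leaves the target set invariant, so we may assume that the state lies in it at time $T$. We may also take the inputs to be continuous, by approximation in $L^1$.

A second compactness argument gives finitely many such inputs that together serve all of $X_0$, with all resulting trajectories in a compact set $Q$, where $X_f\subset Q\subset X$. Write $Q_s$ for the closed $s$-neighbourhood of $Q$, and choose $\iota>0$ with $Q_{4\iota}\subset X$.

As initial guess, sample the appropriate input on the grid and set $\mathbf s=\boldsymbol\xi$. For small $h$, convergence of the integrator gives $\xi_j\in Q_\iota$ and $V_0(\xi_N)\le c_0/2$. Also $h\sum_j\ell_0(\xi_j,u_j)\le c_1$ for a constant $c_1$. Weighting the terminal cost as in [16], put
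$$\beta=\max\{1,4c_1/c_0\},\qquad V=\beta V_0,\qquad c=\beta c_0,\qquad\ell=\ell_0+\Lambda\chi(x).$$
Here $\chi\ge0$ is smooth, vanishes on $Q_\iota$, and equals one outside $Q_{2\iota}$. Assumption 1 holds for every $\Lambda\ge0$, and the initial guesses satisfy $J\le3c/4$.

Now consider any $(x,\mathbf u)$ with $J\le c$. Then $\xi_N\in X_f$. By the backward estimate in (8), $|\xi_{j+1}-\xi_j|\le Fh$ for a constant $F$ that does not depend on $\Lambda$. If some $\xi_j$ were outside $Q_{3\iota}$, at least $\iota/(Fh)$ nodes before $\xi_N$ would be outside $Q_{2\iota}$. This would give $J\ge\Lambda\iota/F$. Choosing $\Lambda>cF/\iota$, we obtain
$$J(x,\mathbf u)\le c\quad\Longrightarrow\quad\xi_j\in Q_{3\iota}\ \text{ for all }j. \tag{30}$$
Theorem 2 with $\eta=c/4$ yields (27) and $x^k\in Q_{3\iota}$ for all $k$. The state moves by $O(\delta)$ between samples, so it stays in $Q_{4\iota}\subset X$ once $\varepsilon$ is small. ∎

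The controllability hypothesis is necessary for any controller to achieve this. The corollary includes problems in which no continuous solution branch exists, by the classical obstruction to continuous feedback [17].

**Proposition 4 (Absence of a continuous branch).** *In the setting of Corollary 1, suppose that $X_0$ cannot be contracted to a point within $X$. For the problem constructed above and small $h$, no continuous map $x\mapsto\mathbf u(x)\in U^N$ satisfies $J(x,\mathbf u(x))\le c$ on $X_0$. In particular, (2) has several global minimizers for some $x\in X_0$.*

*Proof.* Let $Fh\le\iota$. By (30), the polygon through $\xi_0,\dots,\xi_N$ lies in $X$ and ends in the convex set $X_f$ whenever $J\le c$. A continuous choice of inputs would therefore contract $X_0$ within $X$. If the global minimizers were all unique, they would provide such a choice, because $J$ is continuous and $U^N$ is compact. ∎

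**Example 1 (No isolated solution).** Consider $\dot x=u$ in $\mathbb R^3$ with $|u|\le1$ and $f_h=f$. Let $X$ be the complement of a closed ball that does not contain the origin, and let $X_0$ be a larger concentric sphere. The costs in Corollary 1 can be chosen invariant under rotations about the line through the origin and the centre of the ball.

Consider the point of $X_0$ that lies on this line behind the obstacle. From there, every feasible plan of cost at most $c$ leaves the line. Hence every stationary point of cost at most $c$ belongs to a circle of stationary points, and none is strongly regular. Corollary 1 nevertheless applies.

For static feedback, such obstructions are known to cause sensitivity to measurement errors under fast sampling [17]. In Theorem 2, the admissible measurement error does not shrink with $\delta$ if $\alpha/\delta$ is kept fixed.

Finally, the convexity of the Hamiltonian in the input cannot simply be dropped.

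**Example 2 (Failure for a nonaffine plant).** Take $f=f_h=u-u^3$, $U=[-1,1]$, $\ell=x^2+u^2$, $V=8x^2$, and $T=1$. The input $u=-x/2$ verifies (5) with $\nu=1$ and $c=8$. Thus Assumptions 1a)–c) hold, except that $f$ is not affine in $u$.

At $x=\frac14$, the plan $s_j=\frac14$, $u_j=1$ is feasible and has cost $\frac{25}{16}<c$. Its costates satisfy $p_j\ge4$, so $\nabla_uH=2-2p_{j+1}<0$ for all $j$. The plan is therefore a strict local minimizer, and (3) returns $d=0$. Since $f(x,1)=0$, the nominal closed loop stays at $x=\frac14$ for every choice of $h$, $\delta$, $\alpha$, and $\mu$.

## VI. Conclusion

For control-affine plants under Assumption 1, the real-time iteration does not need to track a regular solution in order to stabilize. With a fine grid, a sufficiently regularized or damped step, and fast sampling, it is enough to start from a nearly feasible plan whose cost is a fixed margin below the terminal level. Constraint violation, cost, and the gap in the minimum principle then form a vector Lyapunov function for plant and optimizer together.

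The thresholds depend on the horizon through Gronwall's inequality and may be conservative. Linearized hard state constraints in the subproblem, and schemes without a terminal cost, are not covered.

## Appendix: Proof of the Uniform Estimates

The states in (6) satisfy
$$|\xi_{j+1}-\xi_{j+1}'|\le(1+hL)|\xi_j-\xi_j'|+hL|u_j-u_j'| .$$
Since $h\sum_j|u_j-u_j'|\le\sqrt T\|\mathbf u-\mathbf u'\|_2$, Gronwall's inequality proves (9) for $\boldsymbol\xi$. Zero data give $\boldsymbol\xi=0$, so the states are bounded on $\mathcal Z$. Then $|p_N|\le C$ and $|p_j|\le(1+hL)|p_{j+1}|+Ch$, so the costates are bounded too.

Fix an open ball around the origin that contains all pairs $(\xi_i,p_j)$. On this ball times $U$, the gradient of $H$ is Lipschitz continuous uniformly in $h$. Therefore
$$|p_j-p_j'|\le(1+hL)|p_{j+1}-p_{j+1}'|+Ch\big(|\xi_j-\xi_j'|+|u_j-u_j'|\big).$$
Together with $|p_N-p_N'|\le C|\xi_N-\xi_N'|$, this proves (9) for $\mathbf p$. Zero data give $\mathbf p=0$, because $\nabla\ell$ and $\nabla V$ vanish at the origin. The claims about $\nabla J$ follow from (7).

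The function $\ell(x,\cdot)$ is strongly convex with constant $2\nu$. Since $f$ is affine in $u$, the Hessian of $\langle p,f_h(x,\cdot)\rangle$ is $O(h)$ on the ball. For small $h_0$, the function $H(x,\cdot,p)$ is thus strongly convex with constant $\nu$. This gives the lower bound in (10).

Adding the variational inequalities for $\pi=\pi(x,p)$ and $\pi'=\pi(x',p')$, we find
$$\nu|\pi-\pi'|\le|\nabla_uH(x,\pi',p)-\nabla_uH(x',\pi',p')|\le C\big(|x-x'|+|p-p'|\big).$$
Also $\pi(0,0)=0$, since the origin minimizes $\ell(0,\cdot)$. The minimizer is unique, so Danskin's theorem gives the formula for $\nabla\bar H$. That formula shows that $\nabla\bar H$ is Lipschitz continuous and vanishes at the origin. The upper bound in (10) follows from $|H(x,u,p)|\le C(|x|+|u|+|p|)^2$ and $|\pi(x,p)|\le C(|x|+|p|)$.

Finally,
$$|\nabla_{(x,p)}E(x,u,p)|\le C|u-\pi(x,p)|\le C\sqrt{E(x,u,p)} .$$
For every $s>0$, the function $\sqrt{E+s}$ is therefore Lipschitz continuous in $(x,p)$, with a constant independent of $s$. Letting $s\to0$ proves (11). ∎
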